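\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}[1]{\lVert#1\rVert_2}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hub}{\mathsf{H}}

\title{Flat noise is unavoidable:\\ the exact price of memoryless gradient compression}
\author{Claude}
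\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flattened one-bit stochastic gradient descent (FO-SGD) of Stollenwerk and Jacques spreads its quantization error over all directions, including those in which the stochastic gradient has no noise. We prove that in high dimension no memoryless compression scheme can avoid this, even with an arbitrary server algorithm and an unlimited downlink. If the gradient noise is Gaussian with variance $\sigma^2$ in most directions and the workers send $b$ bits per coordinate, then the error in the remaining directions is at least that caused by white noise of variance $\sigma^2/(4^b-1)$. This value is asymptotically sharp for every $b>0$. As a consequence, on a class of smooth convex problems where uncompressed SGD has error $1/n$ after $n$ gradients, the $\log d/\sqrt n$ guarantee of FO-SGD can be improved by at most its logarithm. On a second class, one-bit methods need $\Omega(1/\eps)$ messages to reach accuracy $\eps$ if the workers have no private memory, and only $O(\log(1/\eps))$ if they do.
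\end{abstract}

\section{Introduction}

When a model is trained by many workers, sending gradients to the parameter server can cost more than computing them. It is therefore common to quantize each gradient to a small number $b$ of bits per coordinate. The FO-SGD algorithm of Stollenwerk and Jacques \cite{SJ24} does so with a randomized Hadamard transform followed by a dithered sign. For a convex objective on $\R^d$ with bounded stochastic gradients, it recovers the worst-case rate $1/\sqrt n$ of stochastic gradient descent (SGD), up to logarithms.

SGD is often much faster than its worst case, because gradient noise is not the same in all directions. In least-squares regression, the example used in \cite{SJ24}, the noise is weak where the curvature is weak, and averaged SGD converges at rate $1/n$ \cite{BM13}. Flattening gives up this structure, since it spreads the quantization error evenly. One may hope for a better quantizer, tuned on the fly by the server, that hides its error in the directions that are already noisy.

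Two lines of earlier work bear on this question. The first proves lower bounds for arbitrary encoders. In Euclidean stochastic optimization, such bounds were obtained for fixed encoders in \cite{MT20}, and for encoders that see all earlier messages in \cite{ACMT21,K26}. They depend on the budget only through $\min\{b,1\}$, so they detect no loss at one bit per coordinate. Bounds on the total communication \cite{TL87,AK20} ask for only about $\log(1/\eps)$ such messages per worker. An unbiased compressor must have relative variance at least $1/(4^b-1)$ \cite{SSR22}, but this says nothing about the direction of its error.

The second line studies particular algorithms. Philippenko and Dieuleveut \cite{PD24} show how standard compressors change the noise covariance of SGD for least squares and thereby slow it down; see also \cite{ZTLZ26}. Error feedback, in which a worker privately stores what it has not yet sent \cite{SF14}, repairs biased compressors \cite{KR19} and improves on plain quantized gradient descent \cite{LKH22}. Memoryless unbiased compression has in turn been proposed as a replacement for it \cite{HR21}. None of these comparisons excludes a better memoryless scheme.

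We prove a lower bound for all memoryless schemes, in the fully adaptive model of \cite{ACMT21,K26}. As is usual in oracle complexity, the number $n$ of gradients is at most a fraction of the dimension. Our results are the following.
\begin{itemize}
\item[\emph{(i)}] Around any objective, convex or not, $b$-bit compression costs at least as much as white noise of relative variance $1/(4^b-1)$, even in directions where the oracle is exact (Thm.~\ref{thm:main}). The constant is sharp (Thm.~\ref{thm:rates}).
\item[\emph{(ii)}] On a class that satisfies the hypotheses of \cite{SJ24}, uncompressed SGD has error at most $1/n$, while every memoryless one-bit method has error $\Omega(1/\sqrt n)$. Recovering the rate of SGD takes at least $(\frac12-o(1))\log_2n$ bits per coordinate (Cor.~\ref{cor:fosgd}).
\item[\emph{(iii)}] Private memory can reduce the number of messages exponentially, and about $\frac12\log_2(1/\eps)$ bits of memory per coordinate are necessary and sufficient for this (Cor.~\ref{cor:memory}).
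\end{itemize}
To our knowledge, no earlier bound separates all memoryless $O(d)$-bit methods polynomially from SGD, or from methods with memory.

The proof borrows several known tools. Hiding a problem by a random rotation is standard in oracle complexity, see e.g.\ \cite{WS16}. The product structure of a transcript comes from communication complexity \cite{KN97}. Combining conditional independence with an entropy power inequality follows Oohama's treatment of the Gaussian CEO problem \cite{O98}, where the factor $1/(4^b-1)$ also appears. There the noise is white from the start, so one bit per coordinate loses only a constant factor. The new step is a change of variables that turns the run of any method into a few matrix--vector products with the hidden rotation.

\section{Motivating example}\label{sec:example}

Let $\bs\Pi$ be an unknown orthogonal projector of rank $r$, and let $\bs x_\ast$ be an unknown vector in its range with $\eu{\bs x_\ast}\le1$. Consider the objective and the stochastic gradient
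\begin{equation}\label{eq:example}
f(\bs x)=\tfrac12\eu{\bs\Pi\bs x-\bs x_\ast}^2,\qquad g(\bs\zeta,\bs x)=\bs\Pi\bs x-\bs x_\ast-\bs\zeta ,
\end{equation}
where $\bs\zeta$ is a centered random unit vector in the kernel of $\bs\Pi$. The noise only moves the iterate parallel to the set of minimizers. One step of SGD with unit step size therefore solves the problem exactly.

A flattened one-bit quantizer adds an error at least comparable to $\bs\zeta$ in size, and a fraction of about $r/d$ of its energy falls in the range of $\bs\Pi$. Averaging $n$ messages leaves an error of order at least $r/(dn)$.

A worker who knew $\bs\Pi$ would remove the noise before quantizing, and the server has ways to help. By querying a large multiple of any vector $\bs y$, it can learn $\bs\Pi\bs y$ very accurately. It can share such results with the workers, or use them later to decode a hash of a gradient. We will show that none of this matters while $n\ll r\ll d$. Informally, the server can apply $\bs\Pi$ only to vectors that it knows. It does not know the quantization errors, and no linear combination of the gradients makes these errors cancel.

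\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\bs P_F$ for the orthogonal projector onto a subspace $F$. A \emph{stochastic gradient oracle} for a differentiable function $f$ is a map $g(\bs\xi,\cdot)$ with $\E\,g(\bs\xi,\bs x)=\nabla f(\bs x)$. Each call uses an independent copy of $\bs\xi$. All maps are measurable.

\paragraph{Compressed optimization methods}
The following model restricts only the uplink.

\begin{definition}[$b$-bit method]\label{def:method}
Let $b>0$ and $n\ge1$. Fix a partition of $[n]$ into \emph{sessions}, and integers $k_1,\dots,k_n\ge0$ whose sum over each session is at most $bd$. Let $\omega$ be a random seed, independent of the problem and of the oracle. For $i=1,\dots,n$:
\begin{itemize}
\item[1)] the server chooses $\bs x_i\in\R^d$ as a function of $\omega,m_1,\dots,m_{i-1}$;
\item[2)] the oracle returns a stochastic gradient $\bs g_i$ at $\bs x_i$;
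\item[3)] a message $m_i\in\{0,1\}^{k_i}$ is computed from $\omega,m_1,\dots,m_{i-1}$ and the gradients $\bs g_l$, $l\le i$, of the session containing $i$.
\end{itemize}
The output $\hat{\bs x}$ is a function of $\omega$ and the \emph{transcript} $\bs m=(m_1,\dots,m_n)$. The method is \emph{memoryless} if all sessions are singletons.
\end{definition}

\begin{remark}\label{rem:model}
FO-SGD with $N$ workers and $T$ rounds is a memoryless $1$-bit method with $n=NT$, for any amplitudes, step sizes and server quantizer. Its random signs and dithers are part of $\omega$. Any state computed from earlier messages is free, so DIANA \cite{MG19} and EF21 \cite{RSF21} are memoryless in our sense. If the workers send $bd$ bits per message and keep $Md$ bits of \emph{private} state, then appending the state to each message gives a memoryless $(b+M)$-bit method. Workers with unlimited memory who each send $T$ such messages form a $bT$-bit method.
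\end{remark}

\paragraph{Rotated and tilted problems}
Fix a subspace $E\subset\R^d$ of dimension $s$, and set $r=d-s$, $\bs P=\bs P_E$ and $\bs Q=\bs I-\bs P$. Let $f_0$ be any differentiable function and $g_0$ any stochastic gradient oracle for it, possibly an exact one.

\begin{definition}\label{def:problem}
Let $\sigma,\tau>0$. Draw a Haar distributed orthogonal matrix $\bs O$ and an independent \emph{tilt} $\bs\theta\sim\cl N(0,\tau^2\bs Q)$. The \emph{$(\sigma,\tau)$-problem} has objective and oracle
\[
f(\bs x)=f_0(\bs O^\top\bs x)-\scp{\bs\theta}{\bs O^\top\bs x},\qquad
g(\bs\xi,\bs\zeta,\bs x)=\bs O\big(g_0(\bs\xi,\bs O^\top\bs x)-\bs\theta-\bs\zeta\big),
\]
where $\bs\zeta\sim\cl N(0,\sigma^2\bs P)$ is drawn independently at each call. The method may depend on everything except $\bs O$ and $\bs\theta$.
\end{definition}

The tilt is orthogonal to the noise $\bs\zeta$, and the component of the gradient in these quiet directions is
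\begin{equation}\label{eq:quiet}
\bs Q\bs O^\top\nabla f(\bs x)=\bs Q\nabla f_0(\bs O^\top\bs x)-\bs\theta .
\end{equation}
Gaussian noise with a general covariance fits this form: take for $E$ the span of its top $s$ eigenvectors and for $\sigma^2$ its $s$-th eigenvalue, and put the rest of the noise into $g_0$.

\paragraph{Exploring a random rotation}
The next fact is well known, see e.g.\ \cite{RSF19}. A proof is given in the appendix.

\begin{lemma}\label{lem:haar}
Let $\bs O$ be Haar distributed and independent of some data $\cl X$. Suppose that finitely many products with $\bs O$ or $\bs O^\top$ are computed, each input being a function of $\cl X$ and of the earlier results. Write the resulting relations as $\bs O\bs y_l'=\bs y_l$. Let $W$ and $W'$ be the spans of the $\bs y_l$ and of the $\bs y_l'$, and let $\cl V$ be the $\sigma$-algebra generated by $\cl X$ and the results. Then for every $\cl V$-measurable $\bs u\in\R^d$, conditionally on $\cl V$, the vector $\bs P_{W'^\perp}\bs O^\top\bs u$ is uniform on the sphere of radius $\dist(\bs u,W)$ in $W'^\perp$.
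\end{lemma}

\section{Lower Bound}\label{sec:lower}

We first show that quantization errors cannot cancel. In the following lemma, the subspace $F$ serves to discard the vectors that the server knows. The coefficients $c_i$ may depend on the noise itself.

\begin{lemma}\label{lem:cancel}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property. Run a $b$-bit method on a $(1,\tau)$-problem, and condition on $\bs O,\bs\theta,\omega,\bs\xi_1,\dots,\bs\xi_n$. Let $\bs Z=(\bs\zeta_0,\bs\zeta_1,\dots,\bs\zeta_n)$, where $\bs\zeta_i$ is the noise of the $i$-th call and $\bs\zeta_0$ is one more independent copy. Let $F\subset E$ be a subspace of dimension $p=s-2n-1$ determined by the transcript, and set $\eta=2^{-bd/s}$. If $s\ge C(1+bd/s)\,n$, then with probability at least $1-\eps$,
\[
\eu{\bs P_F\bs Z\bs c}^2\ge(1-\eps)\,s\,\|\bs c\|_\eta^2\quad\text{for all }\bs c\in\R^{n+1},\qquad\text{where }\ \|\bs c\|_\eta^2:=c_0^2+\eta^2\sum_{i=1}^nc_i^2 .
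\]
\end{lemma}

\begin{proof}
Set $\delta=\eps/14$. If $C$ is large enough, then
\begin{equation}\label{eq:sizes}
\sqrt{n+1}\le\tfrac\delta2\sqrt s,\qquad p\ge(1-\delta)s,\qquad\big(\tfrac3{\delta\eta}\big)^{2n+1}\le e^{\delta^2p/16}.
\end{equation}

Once a value $\bs m$ of the transcript is fixed, so are the queries, and $\bs g_i$ is a function of $\bs\zeta_i$ alone. The transcript equals $\bs m$ if and only if each session, given the earlier entries of $\bs m$, produces its own entries. This event is therefore a product $\prod_IA_I(\bs m)$ over the sessions $I$, where $A_I(\bs m)$ constrains only $(\bs\zeta_i)_{i\in I}$. Hence, given the transcript, the sessions are independent. Session $I$ has its Gaussian law $\gamma_I$ conditioned on $A_I(\bs m)$.

Fix the noise outside a session $I$. The transcript is then determined by the messages of $I$, so it takes at most $2^{bd}=\eta^{-s}$ values. Each of these values $\bs m$ has probability $\gamma_I(A_I(\bs m))$. By a union bound over the sessions, with probability at least $1-ne^{-\delta s}$ the transcript satisfies
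\begin{equation}\label{eq:cells}
\gamma_I(A_I(\bs m))\ge\eta^se^{-\delta s}\quad\text{for all sessions }I .
\end{equation}
Let $\cl A$ be the event that all singular values of $\bs Z$ lie in $[(1-\delta)\sqrt s,2\sqrt s]$. The singular values of an $s\times(n+1)$ standard Gaussian matrix are within $\sqrt{n+1}+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/2}$ \cite[Cor.~5.35]{V12}. Thus $\Pb(\cl A)\ge1-2e^{-\delta^2s/8}$.

Now condition on a transcript that satisfies \eqref{eq:cells}, and fix $\bs c$ with $\|\bs c\|_\eta=1$. Regard $\{0\}$ as one more session. Set $\eta_I=1$ for it and $\eta_I=\eta$ for the others. For each $I$ with $\bs c_I\ne0$, define
\[
\bs y_I=\tfrac1{\eu{\bs c_I}}\sum_{i\in I}c_i\bs\zeta_i,\qquad\cl A_I=\big\{\eu{\bs y_I}\ge(1-\delta)\sqrt s\big\}\supset\cl A .
\]
The vectors $\bs y_I$ are independent. By \eqref{eq:cells}, the density of $\bs y_I$ at $\bs y\in E$ is at most $\eta_I^{-s}e^{\delta s}(2\pi)^{-s/2}e^{-\eu{\bs y}^2/2}$. If $\eu{\bs y}\ge(1-\delta)\sqrt s$, then $\eu{\bs y}^2\ge(1-3\delta)s+\delta\eu{\bs y}^2$, so this density is at most
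\[
\eta_I^{-s}\,e^{5\delta s/2}\,(2\pi e)^{-s/2}\,e^{-\delta\eu{\bs y}^2/2}.
\]
Integrate over the $2n+1$ directions of $E$ orthogonal to $F$. By \eqref{eq:sizes}, the law of $\bs P_F\bs y_I$ restricted to the event $\cl A_I$ has density at most
\[
(2\pi e\,\eta_I^2)^{-p/2}\,e^{5\delta s/2}\,(\eta\sqrt\delta)^{-(2n+1)}\le(2\pi e\,\eta_I^2)^{-p/2}e^{3\delta s}\le\big(2\pi e\cdot e^{-7\delta}\eta_I^2\big)^{-p/2}.
\]
We apply Lemma~\ref{lem:smallball} to the vectors $\eu{\bs c_I}\bs P_F\bs y_I$, with $v_I=e^{-7\delta}\eta_I^2\eu{\bs c_I}^2$. Since $\sum_Iv_I=e^{-7\delta}$, it gives
\begin{equation}\label{eq:onec}
\Pb\big(\cl A\text{ and }\eu{\bs P_F\bs Z\bs c}^2\le e^{-8\delta}p\ \big|\ \bs m\big)\le e^{-\delta^2p/8}.
\end{equation}

The unit sphere of $\|\cdot\|_\eta$ has a $\delta\eta$-net, for the same norm, with at most $(3/(\delta\eta))^{n+1}\le e^{\delta^2p/16}$ points. Every point of the sphere is within Euclidean distance $\delta$ of this net. If $\cl A$ holds and no point of the net satisfies the inequality in \eqref{eq:onec}, then on the whole sphere
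\[
\eu{\bs P_F\bs Z\bs c}\ge e^{-4\delta}\sqrt p-2\delta\sqrt s\ge(1-7\delta)\sqrt s\ge\sqrt{(1-\eps)s}.
\]
This fails with probability at most $ne^{-\delta s}+2e^{-\delta^2s/8}+e^{-\delta^2p/16}$, which is below $\eps$ if $C$ is large.
\end{proof}

The next proposition bounds the accuracy with which a small tilt can be identified. It holds for any split of the dimension. By \eqref{eq:quiet}, the choice $\psi=\bs Q\nabla f_0$ turns it into a lower bound on the gradient at the output.

\begin{proposition}\label{prop:narrow}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property. Assume that $r\ge Cn$, $s\ge C(1+bd/s)\,n$ and $n\tau^2\le\sigma^2$. Then for every $b$-bit method run on a $(\sigma,\tau)$-problem, and every map $\psi:\R^d\to E^\perp$,
\[
\E\eu{\psi(\bs O^\top\hat{\bs x})-\bs\theta}^2\ \ge\ (1-\eps)\,\frac sd\cdot\frac{r}{\tau^{-2}+n\sigma^{-2}(4^{bd/s}-1)} .
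\]
\end{proposition}

\begin{proof}
By scaling we may assume $\sigma=1$. Let $\bs Z$ and $\eta$ be as in Lemma~\ref{lem:cancel}.

\emph{Step 1: change of variables.} Define the unit vector $\bs a=(\sqrt{1-n\tau^2},\tau,\dots,\tau)^\top\in\R^{n+1}$, and set
\[
\bs Z'=(\bs\zeta_0',\dots,\bs\zeta_n')=\bs Z(\bs I-\bs a\bs a^\top),\qquad\bs u=\bs O\big(\tau^{-1}\bs\theta+\bs Z\bs a\big).
\]
The vector $\bs Z\bs a$ is standard Gaussian in $E$ and independent of $\bs Z'$, while $\tau^{-1}\bs\theta$ is standard Gaussian in $E^\perp$. Their sum is standard Gaussian in $\R^d$, and it is independent of $(\bs O,\bs Z',\omega,\bs\xi_1,\dots,\bs\xi_n)$. By rotation invariance, the same is true of $\bs u$. Hence
\[
\cl X=(\bs u,\bs Z',\omega,\bs\xi_1,\dots,\bs\xi_n)\quad\text{is independent of }\bs O .
\]
For $i\ge1$ we have $\bs\zeta_i=\bs\zeta_i'+\tau\bs Z\bs a$. Writing $\bs w_i=g_0(\bs\xi_i,\bs O^\top\bs x_i)$, we obtain
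\begin{equation}\label{eq:simulate}
\bs g_i=\bs O(\bs w_i-\bs\zeta_i')-\tau\bs u,\qquad\bs\theta=\tau\bs Q\bs O^\top\bs u .
\end{equation}

\emph{Step 2: reduction to a distance.} By \eqref{eq:simulate}, an observer who knows $\cl X$ can reproduce the whole run from the products $\bs O^\top\bs x_i$ and $\bs O(\bs w_i-\bs\zeta_i')$, for $i=1,\dots,n$. One more product, $\bs O^\top\hat{\bs x}$, determines $\hat{\bs\theta}=\psi(\bs O^\top\hat{\bs x})$. We apply Lemma~\ref{lem:haar} to these $2n+1$ products, so that
\[
W'=\operatorname{span}\big\{\bs O^\top\hat{\bs x},\ \bs O^\top\bs x_i,\ \bs w_i-\bs\zeta_i'\ :\ i\in[n]\big\}.
\]
Let $\rho=\dist(\bs u,W)=\dist(\bs O^\top\bs u,W')$. The subspace $G=E^\perp\cap W'^\perp\cap\hat{\bs\theta}^\perp$ is $\cl V$-measurable and has dimension at least $r-2n-2$. By \eqref{eq:simulate}, $\bs P_G(\hat{\bs\theta}-\bs\theta)=-\tau\bs P_G\bs O^\top\bs u$. Lemma~\ref{lem:haar} now gives
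\begin{equation}\label{eq:rho}
\E\big[\eu{\hat{\bs\theta}-\bs\theta}^2\,\big|\,\cl V\big]\ \ge\ \tau^2\rho^2\,\frac{\dim G}{\dim W'^\perp}\ \ge\ \tau^2\rho^2\,\frac{r-2n-2}d .
\end{equation}

\emph{Step 3: the distance is large.} To bound $\E\rho^2$, we condition instead on $\bs O,\bs\theta,\omega,\bs\xi_1,\dots,\bs\xi_n$. The $2n+1$ vectors $\bs O^\top\hat{\bs x}$, $\bs O^\top\bs x_i$ and $\bs w_i$ are then functions of the transcript. Choose a subspace $F\subset E$ of dimension $s-2n-1$ orthogonal to all of them. We have $\bs P_F\bs O^\top\bs u=\bs P_F\bs Z\bs a$, and every $\bs y'\in W'$ satisfies $\bs P_F\bs y'=\bs P_F\bs Z'\bs c'$ for some $\bs c'\in\R^{n+1}$. The vector $\bs c=\bs a-(\bs I-\bs a\bs a^\top)\bs c'$ has $\scp{\bs a}{\bs c}=1$. Therefore
\[
\rho\ \ge\ \min\big\{\eu{\bs P_F\bs Z\bs c}\ :\ \scp{\bs a}{\bs c}=1\big\}.
\]
By Cauchy--Schwarz, $\scp{\bs a}{\bs c}=1$ implies $\|\bs c\|_\eta^2\,(1-n\tau^2+n\tau^2\eta^{-2})\ge1$. Lemma~\ref{lem:cancel}, applied with $\eps/3$, yields
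\[
\E\rho^2\ \ge\ \frac{(1-\eps/3)^2\,s}{1+n\tau^2(\eta^{-2}-1)} .
\]
It remains to take expectations in \eqref{eq:rho} and to note that $2n+2\le\eps r/3$ when $C\ge12/\eps$.
\end{proof}

When most directions are noisy, the bound takes a simple form and extends to tilts of any size.

\begin{theorem}\label{thm:main}
Let $b>0$ and $\eps\in(0,1)$. There is a constant $C$, depending only on $\eps$ and $\min\{b,1\}$, with the following property. Assume that
\begin{equation}\label{eq:regime}
r\ge Cn\quad\text{and}\quad d\ge C(1+b)\,r .
\end{equation}
Then for all $f_0,g_0,\sigma,\tau$, every $b$-bit method, and every map $\psi:\R^d\to E^\perp$,
\[
\E\eu{\psi(\bs O^\top\hat{\bs x})-\bs\theta}^2\ \ge\ (1-\eps)\,\frac{r}{\tau^{-2}+n\sigma^{-2}(4^b-1)} .
\]
In particular, the right-hand side is a lower bound for $\E\eu{\bs Q\bs O^\top\nabla f(\hat{\bs x})}^2$.
\end{theorem}

The fraction is exactly the Bayes risk of estimating $\bs\theta$ from $n$ observations in white Gaussian noise of variance $\sigma^2/(4^b-1)$.

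\begin{proof}
Assume $\sigma=1$, and write $\hat{\bs\theta}=\psi(\bs O^\top\hat{\bs x})$ and $\cl R=\E\eu{\hat{\bs\theta}-\bs\theta}^2$, which we may take to be finite. Set $\kappa=\eps(1-4^{-\min\{b,1\}})$. For large $C$, \eqref{eq:regime} implies the dimension conditions of Prop.~\ref{prop:narrow} with $\kappa/4$ in place of $\eps$. It also makes $d/s$ and $4^{bd/s-b}=4^{br/s}$ as close to $1$ as we wish. Thus $\Gamma:=d/((1-\kappa/4)s)$ satisfies $\Gamma4^{bd/s}\le(1+\kappa)4^b$, and so
\begin{equation}\label{eq:Gamma}
1\le\Gamma\le1+\eps,\qquad\Gamma4^{bd/s}-1\le(1+\eps)(4^b-1).
\end{equation}
If $n\tau^2\le1$, the claim follows from Prop.~\ref{prop:narrow} and \eqref{eq:Gamma}.

If $n\tau^2>1$, let $\bs y=\bs\theta+\bs z$, where $\bs z\sim\cl N(0,(n-\tau^{-2})^{-1}\bs Q)$ is independent of everything else. Given $\bs y$, the tilt is Gaussian with covariance $\bs Q/n$. Its conditional mean can be absorbed into $f_0$, $g_0$ and $\psi$. So for any $t\in\R$, Prop.~\ref{prop:narrow} applies conditionally on $\bs y$, with $1/n$ in place of $\tau^2$, to the estimator $t\hat{\bs\theta}+(1-t)\bs y$. Since $\bs z$ is independent of $\hat{\bs\theta}-\bs\theta$, averaging over $\bs y$ gives
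\[
t^2\,\cl R+(1-t)^2\frac r{n-\tau^{-2}}\ \ge\ \frac r{\Gamma n4^{bd/s}} .
\]
Taking $t=1$ shows that $\cl R>0$. Minimizing over $t$ gives $r/\cl R\le\tau^{-2}+n(\Gamma4^{bd/s}-1)$, and \eqref{eq:Gamma} completes the proof.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

We now apply the theorem to problems that satisfy the hypotheses of \cite[Thm.~5.5]{SJ24}, namely convexity and a uniformly bounded oracle. For $\nu\ge0$, define the Huber function $\Hub_\nu(\bs x)=\frac\nu2\eu{\bs x}^2$ if $\nu\eu{\bs x}\le1$, and $\Hub_\nu(\bs x)=\eu{\bs x}-\frac1{2\nu}$ otherwise. It is convex, and its gradient is $\nu$-Lipschitz with norm at most $1$.

\begin{definition}\label{def:class}
For $h\in(0,1]$ and $\nu\in\{0,1\}$, the class $\cl F_r(h,\nu)$ consists of the problems
\[
f(\bs x)=\Hub_h(\bs\Pi\bs x)+\Hub_\nu(\bs x-\bs\Pi\bs x)-h\scp{\bs x_\ast}{\bs x},\qquad g(\bs\zeta,\bs x)=\nabla f(\bs x)-\bs\zeta .
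\]
Here $\bs\Pi$ is an orthogonal projector of rank $r$, and $\bs x_\ast$ lies in its range with $\eu{\bs x_\ast}\le1$. The noise $\bs\zeta$ is centered and lies in the kernel of $\bs\Pi$, with $\eu{\bs\zeta}\le1$ and $\E\bs\zeta\bs\zeta^\top\preceq\bs I/d$. The \emph{error} of a method on a class is the supremum of $\E f(\hat{\bs x})-f(\bs x_\ast)$ over that class.
\end{definition}

These objectives are convex and $1$-smooth, they are minimized at $\bs x_\ast$, and $\eu{g(\bs\zeta,\bs x)}\le3$ everywhere. For $\nu=0$ the noise lies in the flat directions, as in Sec.~\ref{sec:example}. For $\nu=1$ it lies in the directions of largest curvature. Its covariance is then at most $1/d$ times the Hessian $h\bs\Pi+\bs I-\bs\Pi$ of the quadratic part, which is the noise structure of least squares used in \cite{BM13}.

Without compression, both cases are easy.

\begin{proposition}\label{prop:sgd}
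Start uncompressed SGD at the origin. On $\cl F_r(h,0)$, one step of size $1/h$ has error zero. On $\cl F_r(h,1)$, with unit step size, the average of the $n$ iterates that follow the origin has error at most $1/n$.
\end{proposition}

\begin{proof}
For $\nu=0$, the step leads to $\bs x_\ast+\bs\zeta/h$, which is a minimizer. For $\nu=1$, induction shows that the point reached after $t\ge1$ steps is $(1-(1-h)^t)\bs x_\ast+\bs\zeta_t$, and that it lies in the quadratic region of both Huber functions. The error of the average is at most $\frac h2\min\{1,\frac1{hn}\}^2+\frac1{2n}\le\frac1n$.
\end{proof}

With compression, the optimal error for $\nu=0$ and small $h$ is determined up to a factor close to one.

\begin{theorem}\label{thm:rates}
Let $b>0$, $\eps\in(0,1)$ and $h\in(0,1]$, and set
\[
v=\frac r{d\,(4^b-1)},\qquad\cl E=\frac1{2h}\Big(\frac1{h^2}+\frac nv\Big)^{-1}.
\]
\begin{itemize}
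\item[1)] Assume \eqref{eq:regime}, with a suitable $C$ depending only on $\eps$ and $\min\{b,1\}$. Then every $b$-bit method has error at least $(1-\eps)\,\cl E$, both on $\cl F_r(h,0)$ and on $\cl F_r(h,1)$.
\item[2)] If $r$ is large enough in terms of $b$ and $\eps$, then some memoryless $b$-bit method has error at most $(1+\eps)(1+h^2)\,\cl E$ on $\cl F_r(h,0)$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Let $\delta=\eps/4$, and set
\[
h_0^2=\min\big\{h^2,\tfrac v{\delta n}\big\},\qquad D=\big(h_0^{-2}+n/v\big)^{-1},\qquad\tau^2=\tfrac{(1-\delta)h_0^2}r,\qquad\sigma^2=\tfrac{1-\delta}d .
\]
Then $D\ge\delta h_0^2/2$ and $D\ge2h\cl E/(1+\delta)$. Take $f_0(\bs x)=\Hub_h(\bs Q\bs x)+\Hub_\nu(\bs P\bs x)$ and $g_0=\nabla f_0$. Let $\psi(\bs x)$ be the projection of $\bs Q\nabla f_0(\bs x)$ onto the ball of radius $h_0$, and let $\hat{\bs\theta}=\psi(\bs O^\top\hat{\bs x})$. Thm.~\ref{thm:main}, applied with $\delta$, gives $\E\eu{\hat{\bs\theta}-\bs\theta}^2\ge(1-\delta)^2D$.

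Let $\cl B$ be the event that $\eu{\bs\theta}>h_0$ or $\eu{\bs\zeta_i}>1$ for some $i\in[n]$. Chi-square concentration gives $\Pb(\cl B)\le(n+1)e^{-c\delta^2r}$ for an absolute constant $c>0$. Also, $\E\eu{\hat{\bs\theta}-\bs\theta}^4\le\E(h_0+\eu{\bs\theta})^4\le32h_0^4$. By Cauchy--Schwarz, if $C$ is large then $\cl B$ contributes at most $\delta^2h_0^2/2\le\delta D$ to the expectation. Hence
\[
\E\big[1_{\cl B^c}\,\eu{\hat{\bs\theta}-\bs\theta}^2\big]\ge(1-3\delta)D .
\]
Outside $\cl B$, the run coincides with a run on a member of $\cl F_r(h,\nu)$. This member has $\bs\Pi=\bs O\bs Q\bs O^\top$, $\bs x_\ast=\bs O\bs\theta/h$, and the symmetric noise $\bs O\bs\zeta\,1_{\{\eu{\bs\zeta}\le1\}}$. Since $f$ is $h$-smooth along the range of $\bs\Pi$, a gradient step within that range and \eqref{eq:quiet} show that, outside $\cl B$,
\[
f(\hat{\bs x})-f(\bs x_\ast)\ge\tfrac1{2h}\eu{\bs\Pi\nabla f(\hat{\bs x})}^2\ge\tfrac1{2h}\eu{\hat{\bs\theta}-\bs\theta}^2 .
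\]
The error on the class is therefore at least $(1-3\delta)D/(2h)\ge(1-\eps)\cl E$.

2) Make all $n$ queries at the origin. The gradients $-h\bs x_\ast-\bs\zeta_i$ have squared norm at most $1+h^2$. Encode them with independent copies of the quantizer of Lemma~\ref{lem:code}, and let $\bar{\bs g}$ be the mean of the decoded vectors. Then $\bs\Pi\bar{\bs g}$ has mean $-h\bs x_\ast$ and variance at most $v'/n$, where $v'=(1+\eps)(1+h^2)v$. For $\hat{\bs x}=-t\bar{\bs g}/h$, smoothness gives
\[
\E f(\hat{\bs x})-f(\bs x_\ast)\le\tfrac h2\,\E\eu{\bs\Pi\hat{\bs x}-\bs x_\ast}^2\le\tfrac1{2h}\big((1-t)^2h^2+t^2v'/n\big).
\]
The best $t$ makes this equal to $\frac1{2h}(h^{-2}+n/v')^{-1}\le(v'/v)\,\cl E$.
\end{proof}

In the two corollaries below, $c$ and $C_1$ are positive absolute constants.

\begin{corollary}\label{cor:fosgd}
Let $b\ge1$ and $d\ge C_1bn$. There are $r$ and $h$ such that every $b$-bit method has error at least
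\[
\frac{c\,2^{-b}}{\sqrt{bn}}\ \text{ on }\cl F_r(h,1),\qquad\text{and}\qquad\frac{c\,4^{-b}}{bn}\ \text{ on }\cl F_r(1,0).
\]
On these classes, uncompressed SGD has error at most $1/n$ and error zero, respectively.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:rates} with $\eps=1/2$ and $r=\lfloor d/(C(1+b))\rfloor$. If $C_1$ is large, then \eqref{eq:regime} holds, and $v\le1$ is of order $4^{-b}/b$. The choice $h=\sqrt{v/n}$ gives $\cl E=\frac14\sqrt{v/n}$, and the choice $h=1$ gives $\cl E\ge v/(4n)$. The last claim is Prop.~\ref{prop:sgd}.
\end{proof}

In particular, error $O(1/n)$ on all the classes $\cl F_r(h,1)$ requires $b\ge\frac12\log_2n-O(\log\log n)$ in high dimension.

To compare with FO-SGD, apply \cite[Thm.~5.5]{SJ24} with $N=K=1$, starting point $0$, a large constant $\alpha=\alpha^{\rm s}$, and step size $1/(\sqrt n\log d)$. Every step then has length $O(1/\sqrt n)$, so the average distance $\eta_T^*$ in that theorem is $O(\sqrt n)$. For $n\le d$, the theorem bounds the error on $\cl F_r(h,1)$ by $O(\log d/\sqrt n)$. By Cor.~\ref{cor:fosgd}, no change of the transform, the quantizer, the downlink or the update rule can improve this guarantee by more than a factor $O(\log d)$ when $n\le d/C_1$.

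What does help is private memory.

\begin{corollary}\label{cor:memory}
Let $\eps\in(0,1)$ and $d\ge1/\eps$. Consider workers who send $d$ bits per message and keep $Md$ bits of private state, with $M\ge0$. To reach error at most $\eps$ on $\bigcup_r\cl F_r(1,0)$, they need
\[
n\ \ge\ \frac{c\,4^{-M}}{(M+1)\,\eps}
\]
messages. Conversely, for $M=\lceil\frac12\log_2(1/\eps)\rceil+2$, a single worker reaches this error with $M$ messages.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:model}, the workers form a $b$-bit method with $b=M+1$. If $d\ge C_1bn$, the bound follows from Cor.~\ref{cor:fosgd}. Otherwise $n>d/(C_1b)\ge1/(C_1b\eps)$.

For the converse, the worker draws one gradient $\bs g=-\bs x_\ast-\bs\zeta$ at the origin. The ball of radius $\sqrt2$ has a $\sqrt\eps$-net with at most $(4/\sqrt\eps)^d\le2^{Md}$ points. The worker stores the index of the net point $\hat{\bs g}$ closest to $\bs g$ and sends it in $M$ pieces. The output $-\hat{\bs g}$ has error at most $\frac12\eu{\bs\Pi(\hat{\bs g}-\bs g)}^2\le\eps$.
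\end{proof}

Thus a buffer with a constant number of bits per coordinate leaves the complexity at $\Omega(1/\eps)$. A polylogarithmic number of messages requires $M\ge(\frac12-o(1))\log_2(1/\eps)$.

\begin{remark}
Thm.~\ref{thm:main} needs some bound on $n$ in terms of $d$. In example \eqref{eq:example}, a query at $L\bs e_j$ reveals $\bs\Pi\bs e_j$ to the worker up to $2/L$. With $L$ large, coordinatewise bisection lets a memoryless one-bit method learn each column of $\bs\Pi$ to precision $\eps/d$ in $O(\log(d/\eps))$ calls. The workers can then project out the noise and send $\bs x_\ast$ in the same way, for a total of $O(d\log(d/\eps))$ calls. We do not determine the optimal error for $n\gg d$. Our model also excludes local optimization steps, and budgets that hold only on average over sessions.
\end{remark}

\appendix
\section{Auxiliary Results}

We begin with the conditioning property of the Haar measure.

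\begin{proof}[Proof of Lemma~\ref{lem:haar}]
We show by induction that, given $\cl X$ and the results so far, the restriction of $\bs O$ to $W'^\perp$ is a uniformly distributed isometry onto $W^\perp$. This holds before the first product. Suppose that the next product is $\bs O\bs y'$; the case of $\bs O^\top$ is symmetric. The image of $\bs P_{W'}\bs y'$ is already known, so nothing changes if $\bs y'\in W'$. Otherwise choose orthonormal bases of $W'^\perp$ and $W^\perp$ as functions of the past, the former starting with a multiple of $\bs P_{W'^\perp}\bs y'$. In these bases the restriction is a Haar matrix, and the product reveals exactly its first column. Given that column, the other columns form a uniform orthonormal basis of its orthogonal complement. This completes the induction. The lemma follows because $\bs P_{W'^\perp}\bs O^\top\bs u=\bs O^\top\bs P_{W^\perp}\bs u$.
\end{proof}

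The small-ball estimate used in Lemma~\ref{lem:cancel} rests on the R\'enyi entropy power inequality of Bobkov and Chistyakov \cite{BC15}; see also \cite{RS16}. For $\alpha>1$ and a random vector $\bs y\in\R^p$ with bounded density $\phi$, let $N_\alpha(\bs y)=(\int\phi^\alpha)^{-2/(p(\alpha-1))}$. The inequality states that for finitely many independent such vectors,
\begin{equation}\label{eq:epi}
N_\alpha\Big(\sum_j\bs y_j\Big)\ \ge\ \frac1e\,\alpha^{1/(\alpha-1)}\sum_jN_\alpha(\bs y_j).
\end{equation}

\begin{lemma}\label{lem:smallball}
Let $\bs y_j$ be finitely many random vectors in $\R^p$ and $\cl A_j$ events, such that the pairs $(\bs y_j,1_{\cl A_j})$ are independent. Assume that the measure $\Pb(\bs y_j\in\cdot\,,\ \cl A_j)$ has density at most $(2\pi e\,v_j)^{-p/2}$, where $v_j>0$. Then for $\delta\in(0,1)$,
\[
\Pb\Big(\bigcap_j\cl A_j\ \text{ and }\ \Big\|\sum_j\bs y_j\Big\|_2^2\le e^{-\delta}p\sum_jv_j\Big)\le e^{-\delta^2p/8}.
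\]
\end{lemma}

\begin{proof}
Each of these densities has integral at most $1$. Raising it to its upper bound on a ball of suitable radius turns it into a probability density, and this only increases the convolution. We may therefore assume that all the events $\cl A_j$ are certain. Then $N_\alpha(\bs y_j)\ge2\pi e\,v_j$.

Take $\alpha=1+\delta$ and $V=\sum_jv_j$. The constant in \eqref{eq:epi} is at least $e^{-\delta/2}$, since $\ln(1+\delta)\ge\delta-\delta^2/2$. So the sum $\bs y$ satisfies $N_\alpha(\bs y)\ge2\pi e\cdot e^{-\delta/2}V$. The centered ball $K$ of squared radius $e^{-\delta}pV$ has volume $|K|\le(2\pi e\cdot e^{-\delta}V)^{p/2}$. By H\"older's inequality,
\[
\Pb(\bs y\in K)\le\big(|K|\,N_\alpha(\bs y)^{-p/2}\big)^{(\alpha-1)/\alpha}\le\exp\big(-\tfrac{\delta p}4\cdot\tfrac\delta{1+\delta}\big)\le e^{-\delta^2p/8}.\qedhere
\]
\end{proof}

The upper bound of Thm.~\ref{thm:rates} uses a classical random spherical code \cite{S68}, rescaled to be unbiased. It is not computationally efficient and serves only to show that the constant is sharp.

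\begin{lemma}\label{lem:code}
Let $b,\eps,B>0$ and $d\ge r$, with $r$ large enough in terms of $b$ and $\eps$. There is a quantizer $\bs g\mapsto\hat{\bs g}$, using shared randomness and $\lfloor bd\rfloor$ bits, such that for all $\eu{\bs g}\le B$ and all orthogonal projectors $\bs\Pi$ of rank $r$,
\[
\E\hat{\bs g}=\bs g,\qquad\E\eu{\bs\Pi(\hat{\bs g}-\bs g)}^2\le(1+\eps)\,\frac{B^2r}{d\,(4^b-1)} .
\]
\end{lemma}

\begin{proof}
Append one coordinate to $\bs g/B$ to obtain a unit vector $\bs y\in\R^{d+1}$. Draw $2^{\lfloor bd\rfloor}$ independent uniform points of the unit sphere, and send the index of the point $\bs z$ that maximizes $t=\scp{\bs z}{\bs y}$. The mean $\mu=\E t$ does not depend on $\bs y$. For fixed $t_0\in(0,1)$, the cap $\{\scp{\cdot}{\bs y}\ge t_0\}$ has measure $(1-t_0^2)^{d/2+o(d)}$. Hence $\liminf_{d\to\infty}\mu\ge\sqrt{1-4^{-b}}$.

The variable $t$ is a $1$-Lipschitz function of the points, so the Poincar\'e inequality on a product of spheres gives $\operatorname{Var}t\le1/d$. By invariance under the rotations that fix $\bs y$, we have $\E\bs z=\mu\bs y$ and
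\[
\operatorname{Cov}\bs z=(\operatorname{Var}t)\,\bs y\bs y^\top+\tfrac{1-\E t^2}d\,(\bs I-\bs y\bs y^\top).
\]
Let $\hat{\bs g}$ consist of the first $d$ coordinates of $B\bs z/\mu$. It is unbiased, and
\[
\E\eu{\bs\Pi(\hat{\bs g}-\bs g)}^2\le B^2\,\frac{1+r(1-\mu^2)}{\mu^2d},
\]
which gives the claim for large $r$.
\end{proof}

\end{document}
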